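# Partial Server Pooling under Cancel-on-Start Redundancy: Any Number of Servers and Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Providers that cannot pay one another will pool servers only if each of them gains. For cancel-on-start redundancy, Mete, Manjunath, Nair and Prabhu found the Pareto-frontier for the waiting probability when there are two providers with one server each. They conjectured that, for arbitrary numbers of servers, every Pareto-optimal agreement has a provider that shares all of its servers. We prove this conjecture in their model, which has Poisson arrivals, identical exponential servers and product-form assignment to idle servers. We also determine the two-provider frontier exactly, with each provider free to use its own increasing cost of waiting.

We then allow any number of providers, who time-share between configurations on a joint schedule. Every configuration in which all providers keep a dedicated server can be replaced by a schedule that makes every provider's waiting time stochastically smaller. Hence a mutually beneficial schedule always exists. If the providers use a common metric, every Pareto-optimal schedule has one provider that shares all of its servers all of the time.

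## I. Introduction

Call centers, server farms and similar services are commonly modeled as multi-server queues. Merging several such queues improves the service seen by the average job, but it can harm the jobs of an individual provider. For example, take three single-server providers with loads of 0.1, 0.6 and 0.8 Erlangs. On their own, they have waiting probabilities 0.1, 0.6 and 0.8. The merged $M/M/3$ queue has waiting probability 0.237, so without side-payments the first provider will refuse to merge.

Mete, Manjunath, Nair and Prabhu [1] proposed that each provider place only some of its servers in a common pool, and that a job be replicated at all servers that may serve it. Two questions arise. Is there always an agreement that benefits everyone? What do the efficient agreements look like?

For two providers with cancel-on-complete replication, [1] answers both questions. For *cancel-on-start* (c.o.s.) replication, it answers them when each of the two providers owns one server and the metric is the waiting probability [1, Thm. 3]. In that case the Pareto-frontier is non-empty, and on it some provider always shares its server. The extension to several servers is stated as [1, Conj. 1], and the case of more than two providers is left open.

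We work in the c.o.s. model of [1], with arbitrary numbers of servers and arbitrary individually stable loads. Our contributions are as follows.

**1.** For any number of providers, consider a configuration in which everyone keeps a dedicated server. Some time-sharing schedule reduces $P(W_i>t)$ by a uniform factor, simultaneously for every provider $i$ and every $t\ge0$ (Theorem 2). Here $W_i$ is the waiting time of provider $i$.

**2.** Among time-sharing schedules, the Pareto-frontier is non-empty, and every configuration used on it has a provider that shares everything. With a common metric, one provider does so throughout the schedule (Theorem 3).

**3.** For two providers, we determine the frontier exactly. The answer is the same for joint schedules and for the independent randomization used in [1] (Theorem 4). This proves [1, Conj. 1] and extends it to mean response times and deadline violation probabilities.

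Section II describes the model. Section III treats $n$ providers and Section IV treats two. Section V discusses related work and open problems. The lemmas are proved in the appendices.

## II. System Model

There are $n\ge2$ providers $P_1,\dots,P_n$. Provider $P_i$ owns $N_i$ servers of unit speed, and its jobs arrive as a Poisson process of rate $\lambda_i$. The arrival processes and job sizes are independent. As in the c.o.s. analysis of [1], all job sizes are exponential with a common mean, which we take to be 1.

We assume $0<\lambda_i<N_i$, and write
$$N=\sum_iN_i,\qquad \Lambda=\sum_i\lambda_i,\qquad \lambda_S=\sum_{i\in S}\lambda_i .$$
For a set $S$ of providers, $S+i$ denotes $S\cup\{i\}$. In particular, $S+i=S$ when $i\in S$.

### A. Partial sharing policy

In *configuration* $k=(k_1,\dots,k_n)$, provider $P_i$ contributes $k_i\in\{0,\dots,N_i\}$ servers to the common pool. It keeps $a_i=N_i-k_i$ dedicated servers. The pool has size $s=\sum_ik_i$. Let $\mathcal M$ be the set of all servers, and let $\mathcal M_i$ consist of the pool and the dedicated servers of $P_i$.

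A job of $P_i$ joins the FCFS queue of every server in $\mathcal M_i$. When one copy starts service, the others are cancelled. Equivalently, there is one central queue, from which a freed server takes the oldest job it may serve [1], [2].

Following [1], a job that finds several eligible idle servers is assigned according to the *assignment rate condition* of [3]. To state it, let $\lambda_m(A)$ be the rate at which jobs are sent to the idle server $m$ when $A$ is the set of busy servers. The condition requires that
$$\Pi(\{m_1,\dots,m_b\})=\prod_{j=1}^b\lambda_{m_j}(\{m_1,\dots,m_{j-1}\})$$
be independent of the order of $m_1,\dots,m_b$. Assignment probabilities with this property exist [3].

A *schedule* $\sigma$ is a probability distribution on configurations, where $\sigma(k)$ is the long-run fraction of time spent in $k$. As in [1], time-sharing averages stationary performance. Thus the waiting time $W_i$ of a job of $P_i$ satisfies
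$$P_\sigma(W_i>t)=\sum_k\sigma(k)P_k(W_i>t).$$

### B. Pareto-frontier

Provider $P_i$ wishes to minimize a *metric* of the form
$$B_i(\sigma)=\int_{[0,\infty)}P_\sigma(W_i>t)\,\mu_i(dt).\tag{1}$$
Here $\mu_i$ is a nonzero Borel measure for which (1) is finite in every configuration. Equivalently, $B_i$ is the expectation of the nondecreasing cost $\mu_i([0,W_i))$.

A unit mass at 0 gives the waiting probability, and a unit mass at $t$ gives the probability of waiting longer than $t$. Lebesgue measure gives the mean response time minus 1. We say that the metric is *common* if all the $\mu_i$ are equal.

A schedule is *undominated* if no other schedule is at least as good for all providers and strictly better for one. Following [1], it is *Pareto-optimal* if it is undominated and $B_i(\sigma)<B_i(0)$ for all $i$, where $0$ denotes the configuration with no sharing. The Pareto-frontier $\mathcal P$ is the set of Pareto-optimal schedules.

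## III. Partial Pooling among $n$ Providers

We first write the waiting time distributions as integrals. This yields a recursion linking a configuration to those in which some providers give up all their dedicated servers. The main results follow from this recursion.

### A. Performance characterization using the framework of [3]

For $A\subseteq\mathcal M$, let $\Lambda(A)=\sum_{i:\mathcal M_i\subseteq A}\lambda_i$. Since $\mathcal M_i$ contains all the servers owned by $P_i$, the stability condition $\Lambda(A)<|A|$ holds for every non-empty $A$.

List the busy servers as $m_1,\dots,m_b$, in the order in which their jobs arrived, and put $A_j=\{m_1,\dots,m_j\}$. Let $n_j$ count the waiting jobs that arrived after the job at $m_j$ and, if $j<b$, before the job at $m_{j+1}$.

**Theorem 1** (Visschers, Adan and Weiss [3]). *Under the stability and assignment rate conditions, the stationary probability of the state $(m_1,n_1,\dots,m_b,n_b)$ is proportional to*
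$$\frac{\Pi(A_b)}{b!}\prod_{j=1}^b\Big(\frac{\Lambda(A_j)}{j}\Big)^{n_j}.$$
*Given the state, the types of the waiting jobs are independent. A job counted in $n_j$ belongs to $P_i$ with probability $\lambda_i\mathbf 1\{\mathcal M_i\subseteq A_j\}/\Lambda(A_j)$.*

Define the increasing, convex and continuously differentiable function
$$\psi(u)=\begin{cases}u,&u\le0,\\ e^u-1,&u>0.\end{cases}$$
For $u\in\mathbb R^{\mathcal M}$, put $X_i=\max_{m\in\mathcal M_i}u_m$. Let
$$Z=\int_{\mathbb R^{\mathcal M}}\exp\Big(\sum_mu_m-\sum_l\lambda_l\psi(X_l)\Big)\,du,\tag{2}$$
and let $Z_i(t)$ be the same integral restricted to $\{X_i<-t\}$.

**Lemma 1.** *In every configuration $k$, the integral $Z$ is finite, and $P_k(W_i>t)=Z_i(t)/Z$ for all $i$ and all $t\ge0$.*

The proof is in Appendix A. In particular, all these probabilities are positive, and so are all metrics.

Now fix a configuration $k$. For a set $S$ of providers, obtain $k^S$ from $k$ by raising $k_i$ to $N_i$ for each $i\in S$. Let $s_S$, $Z^S$ and $Z_i^S(t)$ be the pool size and the integrals for $k^S$. If $S\ne\emptyset$, then
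$$s_S\ge\sum_{i\in S}N_i>\lambda_S.\tag{3}$$

With $a_l=N_l-k_l$, define
$$K_l(u)=1+a_l\int_0^\infty e^{a_ly-\lambda_l[\psi(u+y)-\psi(u)]}\,dy,\qquad q_S(u)=e^{Nu-\Lambda\psi(u)}\prod_{l\notin S}K_l(u).$$
If $a_l=0$, then $K_l\equiv1$. Otherwise $K_l$ is strictly decreasing. Indeed, raising $u$ does not decrease $\psi(u+y)-\psi(u)$, and it strictly increases this difference for large $y$.

**Lemma 2.** *For every set $S$, every provider $h$ and every $t\ge0$,*
$$Z_h^S(t)=\sum_{i=1}^n\lambda_i\frac{Z_h^{S+i}(t)}{s_{S+i}}+q_{S+h}(-t),\tag{4}$$
$$Z^S=\sum_{i=1}^n\lambda_i\Big(\frac{Z^{S+i}}{s_{S+i}}+\int_0^\infty(e^u-1)\,q_{S+i}(u)\,du\Big).\tag{5}$$

The proof is in Appendix B.

### B. Pareto-optimal sharing schedules

Consider a total cost $B=\sum_iB_i$, with each $B_i$ of the form (1). To accommodate weighted sums, we allow some of the $\mu_i$ in this total to be zero. Normalize by setting
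$$E_l=1/K_l(0),\qquad p_S=q_S/q_S(0),$$
and define
$$\kappa_S=\int_0^\infty(e^u-1)p_S(u)\,du,\qquad x_i(S)=\frac1{\lambda_i}\int p_S(-t)\,\mu_i(dt)\quad(i\in S).$$
The first integral is finite because $p_S$ decays faster than exponentially at $+\infty$. The second is finite by (4).

Since each $K_l$ is nonincreasing, $S\subseteq T$ implies
$$p_T\le p_S\ \text{ on }(-\infty,0],\qquad p_T\ge p_S\ \text{ on }[0,\infty).\tag{6}$$
Thus $x_i(S)$ is nonincreasing in $S$, and $\kappa_S$ is nondecreasing in $S$. Moreover, $\kappa_{S+j}>\kappa_S$ whenever $j\notin S$ and $a_j\ge1$.

We compare costs with the reference level 1, which will be arranged by scaling the measures. Put
$$R_S=\frac{Z^S}{q_S(0)}\big(B(k^S)-1\big),$$
and, for $S\neq\emptyset$, put $G_S=R_S/s_S$. Integrate (4) against $\mu_h$, sum over $h$, subtract (5), and divide by $q_S(0)$. The result is
$$R_S=\sum_{i=1}^nr_i(S)\big[G_{S+i}+x_i(S+i)-\kappa_{S+i}\big],\qquad r_i(S)=\begin{cases}\lambda_i,&i\in S,\\ \lambda_iE_i,&i\notin S.\end{cases}\tag{7}$$

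The next lemma is the main step. It gives a condition under which the dedicated servers of $P_j$ push the total cost above the reference level.

**Lemma 3.** *For each configuration $k$ there are constants $\alpha>0$ and $\beta\ge0$, independent of the measures $\mu_i$, with the following property. If $a_j\ge1$ and $B(k^S)\ge1$ for all $S\ni j$, then*
$$R_\emptyset\ge\alpha-\beta\,\big(x_j(\{j\})-\kappa_{\{j\}}\big)^+.$$

The proof is in Appendix C. Because the constants do not depend on the metrics, we can find one improvement that works for all metrics at once.

**Theorem 2.** *Suppose that $k_i<N_i$ for all $i$. Then there are a constant $\gamma<1$ and a schedule $\sigma$, supported on $\{k^S:S\ne\emptyset\}$, such that*
$$P_\sigma(W_i>t)\le\gamma\,P_k(W_i>t)\qquad\text{for all } i\text{ and all }t\ge0.\tag{8}$$

*Proof.* Take finite measures $\mu_1,\dots,\mu_n$, not all zero. Scale them by a common factor so that $\min_{S\ne\emptyset}B(k^S)=1$. Then $G_S\ge0$ for all $S\neq\emptyset$.

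Let $\eta=\min_i\big(x_i(\{i\})-\kappa_{\{i\}}\big)$ and $r=\sum_i\lambda_iE_i$. Equation (7) with $S=\emptyset$ gives $R_\emptyset\ge r\eta$. Lemma 3, applied to a provider attaining the minimum, gives $R_\emptyset\ge\alpha-\beta\eta^+$. Whatever the sign of $\eta$, it follows that
$$R_\emptyset\ge\frac{\alpha}{1+\beta/r}.$$
Thus $B(k)-1$ is bounded below by a positive constant that does not depend on the measures. Undoing the scaling, we obtain $\gamma<1$ such that, for all such measures,
$$\min_{S\ne\emptyset}B(k^S)\le\gamma B(k).\tag{9}$$

Fix a finite set of pairs $(i,t)$. Consider the matrix game whose rows are the non-empty sets $S$, whose columns are these pairs, and whose entries are
$$P_{k^S}(W_i>t)/P_k(W_i>t).$$
Given a probability vector $w$ on the columns, let $\mu_i$ put mass $w_{i,t}/P_k(W_i>t)$ at $t$. Then $B(k)=1$, so by (9) some row has $w$-average at most $\gamma$. By the minimax theorem, some mixture of rows satisfies (8) for all the chosen pairs.

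Each inequality in (8) defines a closed subset of the compact simplex of mixtures. We have shown that any finitely many of these subsets intersect. Hence all of them do. ∎

The no-sharing configuration satisfies the hypothesis of Theorem 2. So the providers can be offered a schedule that each strictly prefers to operating alone, without knowing which metric of the form (1) each of them uses.

**Theorem 3.** *For any $n\ge2$ and any metrics of the form (1), the following hold.*

1. *The Pareto-frontier is non-empty.*
2. *Every configuration used by an undominated schedule has $k_i=N_i$ for some $i$.*
3. *Suppose that the metric is common, and let $w\ge0$ be a nonzero weight vector. If $k$ minimizes $\sum_iw_iB_i$, then $k_j=N_j$ for every $j$ that minimizes $w_j/\lambda_j$. Consequently, each undominated schedule has one provider that contributes all its servers in every configuration used.*

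*Proof.* 1) Apply Theorem 2 to $k=0$. The resulting schedule $\sigma$ strictly improves every $B_i$. Minimize $\sum_iB_i$ over the compact set of schedules that are at least as good as $\sigma$ for everyone. Any minimizer lies in $\mathcal P$.

2) Suppose that a schedule uses a configuration with $k_i<N_i$ for all $i$. Replacing that configuration by the schedule of Theorem 2 strictly improves every $B_i$.

3) Let $\mu$ be the common measure. Use (7) with $\mu_i=w_i\mu$, where $w$ is scaled so that $B(k)=1$. Then $R_\emptyset=0$ and all $G_S\ge0$. By (7), some provider $i$ satisfies $x_i(\{i\})\le\kappa_{\{i\}}$. Lemma 3 forces $a_i=0$, so $p_{\{i\}}=p_\emptyset$.

If $j$ minimizes $w_j/\lambda_j$, then (6) gives
$$x_j(\{j\})\le\frac{w_i}{\lambda_i}\int p_\emptyset(-t)\,\mu(dt)=x_i(\{i\})\le\kappa_{\{i\}}=\kappa_\emptyset\le\kappa_{\{j\}}.$$
Lemma 3 now forces $a_j=0$.

Finally, the cost vectors of schedules form a polytope. By the separating hyperplane theorem, an undominated schedule minimizes $\sum_iw_iB_i$ for some nonzero $w\ge0$. Every configuration in its support then minimizes the same sum. ∎

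**Remark 1.** With a common metric, take $w_i=\lambda_i$ in statement 3. This shows that complete pooling is the unique minimizer of $\sum_i\lambda_iB_i$. It is therefore Pareto-optimal exactly when it benefits every provider.

## IV. Partial Pooling between Two Providers

### A. Pareto-frontier for arbitrary $N_1$ and $N_2$

In [1], configurations are extended to real $(k_1,k_2)$ by independent randomization. For several servers, this means that $P_i$ contributes $\lfloor k_i\rfloor$ servers, and one more with probability $k_i-\lfloor k_i\rfloor$. We call these schedules *randomized configurations*.

Theorem 3 does not by itself settle [1, Conj. 1], because the improving schedule might not be a randomized configuration. To close this gap, we examine the boundary path
$$k(\tau)=\begin{cases}(\tau,\,N_2),&0\le\tau\le N_1,\\ (N_1,\,N-\tau),&N_1\le\tau\le N.\end{cases}$$
This path runs from $(0,N_2)$, through complete pooling at $\tau=N_1$, to $(N_1,0)$.

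**Lemma 4.** *Let $n=2$. For any metrics of the form (1), $B_1(k(\tau))$ is strictly increasing in $\tau$ and $B_2(k(\tau))$ is strictly decreasing. The curve $\big(B_1(k(\tau)),B_2(k(\tau))\big)$ is the graph of a convex piecewise linear function. Its slope increases strictly at each $\tau\in\{1,\dots,N-1\}$.*

The proof is in Appendix D.

**Theorem 4.** *Let $n=2$ and $N_1,N_2\ge1$, and let the providers use any two metrics of the form (1). For each $i$ there is a unique $\tau_i$ with $B_i(k(\tau_i))=B_i(0)$. These values satisfy $0<\tau_2<\tau_1<N$, and*
$$\mathcal P=\{k(\tau):\tau_2<\tau<\tau_1\}.$$
*The frontier is the same when only randomized configurations are allowed. In particular, every Pareto-optimal randomized configuration has $k_1=N_1$ or $k_2=N_2$.*

*Proof.* By Theorem 3, an undominated schedule uses only $k(0),k(1),\dots,k(N)$. By Lemma 4, its cost vector lies on or above the graph. It cannot lie strictly above, since the point of the path with the same $B_1$ would then dominate it. The slope changes at every vertex, so the schedule is supported on one vertex or on two adjacent vertices. It therefore equals some $k(\tau)$.

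By compactness, every schedule is matched or dominated by an undominated one, and hence by some $k(\tau)$. No point of the path dominates another. So the undominated schedules are exactly the $k(\tau)$, and every other schedule is dominated by one of them. The same is then true within any class of schedules that contains the path, including the randomized configurations.

It remains to compare with no sharing. In configuration $0$, the density of $X_1$ under (2) is proportional to $e^{N_1u-\lambda_1\psi(u)}$. In configuration $(N_1,0)$, equations (11) and (12) of Appendix B show that this density is multiplied by
$$\int_u^\infty e^{N_2y}\lambda_2\psi'(y)e^{-\lambda_2\psi(y)}\,dy$$
and renormalized. The factor is strictly decreasing in $u$, so every $P(W_1>t)$ strictly increases. Thus $B_1(k(N))>B_1(0)$. Symmetrically, $B_2(k(0))>B_2(0)$.

Since $\mathcal P\ne\emptyset$, some $\tau^*$ satisfies $B_i(k(\tau^*))<B_i(0)$ for both $i$. Continuity and strict monotonicity give unique $\tau_2\in(0,\tau^*)$ and $\tau_1\in(\tau^*,N)$, and the stated form of $\mathcal P$. ∎

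The cases of [1, Thm. 3] therefore persist for all $N_1$ and $N_2$. If complete pooling benefits both providers, then $\tau_2<N_1<\tau_1$, and the frontier consists of two segments meeting at $(N_1,N_2)$. If it does not benefit $P_2$, then $\tau_2\ge N_1$, and $P_1$ shares everything along the whole frontier. The remaining case is symmetric.

### B. Bargaining solutions

As in [1], a Kalai–Smorodinsky solution [4] is a point of $\mathcal P$ at which the providers' gains are proportional to their largest achievable gains. The proof of Theorem 4 shows that these largest gains are attained at $(0,N_2)$ and $(N_1,0)$, respectively. The defining condition is thus
$$\frac{B_1(0)-B_1(k(\tau))}{B_2(0)-B_2(k(\tau))}=\frac{B_1(0)-B_1(0,N_2)}{B_2(0)-B_2(N_1,0)}.$$
The right side is positive. On $(\tau_2,\tau_1)$, the left side decreases strictly and continuously from $\infty$ to $0$. Hence, for two providers, the solution exists and is unique for all $N_1,N_2$ and all metrics (1). In [1], this was noted for $N_1=N_2=1$ and the waiting probability.

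## V. Discussions

### A. Related work

The sharing mechanism, the notion of Pareto-optimality and the conjectured shape of the frontier are due to [1]. That work builds on Nandigam, Jog, Manjunath, Nair and Prabhu [5], who proved the corresponding structure for two Erlang loss systems. Our last steps, which obtain the endpoints of the frontier and the bargaining solution from monotonicity, follow [5].

Both [1] and [5] exclude interior configurations through the sign of a $2\times2$ Jacobian determinant. We instead compare $k$ with the configurations $k^S$, which may be far from $k$. This comparison is what allows more than two providers.

The later paper [6] proposes three partial sharing mechanisms for two multi-server queues, and reports non-empty Pareto-frontiers in numerical examples. Pooling with side-payments is studied through cooperative game theory; see, for example, [7].

The product form and the resulting waiting time distributions are due to Visschers, Adan and Weiss [3]; see [8] for a survey. Lemma 1 follows the usual route in that literature, through the distributional form of Little's law [9]. It then rewrites the answer as an integral, in the spirit of the classical integral for the Erlang loss function [10].

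Adan and Weiss [11] showed that assigning each job to the longest idle eligible server gives the same stationary law for the state in Theorem 1. Our results therefore hold for that rule as well.

### B. Future work

For $n\ge3$, our results concern joint schedules. We have not determined the frontier when three or more providers must randomize independently. When such providers use different metrics, we also do not know whether the provider in statement 2 of Theorem 3 can be chosen the same throughout a schedule. Unequal server speeds and provider-dependent mean job sizes are not covered.

## Appendix A. Proof of Lemma 1

When the busy set is $A\ne\mathcal M$, jobs are assigned to idle servers at total rate $\Lambda-\Lambda(A)>0$. The assignment rate condition therefore gives
$$(\Lambda-\Lambda(A))\,\Pi(A)=\sum_{m\notin A}\Pi(A\cup\{m\}).$$
Iterating this identity,
$$\Pi(A_b)=\Pi(\mathcal M)\sum_{(m_{b+1},\dots,m_N)}\ \prod_{j=b}^{N-1}\frac1{\Lambda-\Lambda(A_j)}.$$
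The sum is over orderings of the idle servers, and $A_j=\{m_1,\dots,m_j\}$ for all $0\le j\le N$.

Let $Q_i$ be the stationary number of waiting jobs of $P_i$. Take $z\in[0,1]$ and put $\theta=\lambda_i(1-z)$. Summing the geometric series in Theorem 1 shows that $\mathbb E[z^{Q_i}]$ is a constant, independent of $z$, times
$$\sum_{(m_1,\dots,m_N)}\sum_{b=0}^N\ \prod_{j=1}^b\frac1{j-\Lambda(A_j)+\theta\mathbf 1\{\mathcal M_i\subseteq A_j\}}\ \prod_{j=b}^{N-1}\frac1{\Lambda-\Lambda(A_j)}.\tag{10}$$

Write $x^-=\max(-x,0)$. Insert the factor $e^{-\theta X_i^-}$ in (2), and substitute $v_m=\psi(u_m)$. With $V_l=\max_{m\in\mathcal M_l}v_m$, the integral becomes
$$\int\exp\Big(-\sum_mv_m^--\sum_l\lambda_lV_l-\theta V_i^-\Big)\,dv.$$
Split the domain into the regions
$$v_{m_1}<\dots<v_{m_b}<0<v_{m_{b+1}}<\dots<v_{m_N}.$$
In each region, use as variables the $N$ gaps between these $N+1$ points. The exponent is linear in the gaps:

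- For $1\le j\le b$, the gap to the right of $v_{m_j}$ has coefficient $-\big(j-\Lambda(A_j)+\theta\mathbf 1\{\mathcal M_i\subseteq A_j\}\big)$.
- For $b\le j<N$, the gap to the left of $v_{m_{j+1}}$ has coefficient $-\big(\Lambda-\Lambda(A_j)\big)$.

Hence the integral equals (10). Taking $\theta=0$ shows that $Z<\infty$. It follows that $\mathbb E[z^{Q_i}]=\mathbb E[e^{-\theta X_i^-}]$, where the right side is computed under the probability density obtained by normalizing (2).

Jobs of $P_i$ arrive as a Poisson process and enter service in order of arrival. Their waiting times are unaffected by later arrivals. Under these conditions, the distributional form of Little's law [9] states that $\mathbb E[z^{Q_i}]=\mathbb E[e^{-\lambda_i(1-z)W_i}]$. So the Laplace transforms of $W_i$ and $X_i^-$ agree on $[0,\lambda_i]$, and the two variables have the same law. ∎

## Appendix B. Proof of Lemma 2

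It suffices to treat $S=\emptyset$, since the general case follows by replacing $k$ with $k^S$. All integrands below are nonnegative, so the order of integration may be changed freely.

Let $\phi_1,\dots,\phi_n$ be nonincreasing, right-continuous functions that tend to 0 at $+\infty$. Assume that at most one of them is discontinuous. Put
$$I=\int e^{\sum_mu_m}\prod_l\phi_l(X_l)\,du$$
and
$$H_l(u)=\int_{(u,\infty)}e^{a_ly}\,(-d\phi_l(y))=e^{a_lu}\phi_l(u)+a_l\int_u^\infty e^{a_ly}\phi_l(y)\,dy.\tag{11}$$
We evaluate $I$ in two ways. Both use the fact that $(-\infty,u]^r$ has mass $e^{ru}$ under the measure $e^{u_1+\dots+u_r}\,du_1\cdots du_r$.

First suppose that $s\ge1$, and fix the largest pool coordinate at $u$. Integrating $\phi_l(X_l)$ over the dedicated coordinates of $P_l$ gives $H_l(u)$. Therefore
$$I=s\int_{\mathbb R}e^{su}\prod_lH_l(u)\,du.\tag{12}$$

Next, for any $s\ge0$, write $\phi_l(X_l)=\int\mathbf 1\{X_l<y_l\}\,(-d\phi_l(y_l))$. Integrating over the server coordinates first gives
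$$I=\int\exp\Big(\sum_la_ly_l+s\min_ly_l\Big)\prod_l(-d\phi_l(y_l)).$$
Ties among the $y_l$ have measure zero. Splitting according to the smallest coordinate, we obtain
$$I=\sum_i\int_{\mathbb R}e^{(s+a_i)u}\prod_{l\ne i}H_l(u)\,(-d\phi_i(u)).\tag{13}$$

Let
$$f_i(u)=e^{(s+a_i)u}\phi_i(u)\prod_{l\ne i}H_l(u).$$
By (12), $s_{\{i\}}\int f_i$ is the value of $I$ in configuration $k^{\{i\}}$.

To prove (5), take $\phi_l=e^{-\lambda_l\psi}$ for all $l$. Then $H_l(u)=e^{a_lu-\lambda_l\psi(u)}K_l(u)$ and $f_i=q_{\{i\}}$. The $i$th term of (13) is $\lambda_i\int\psi'f_i$. Since $\psi'(u)=1+(e^u-1)\mathbf 1\{u>0\}$, equation (5) follows.

To prove (4), replace $\phi_h(u)$ by $e^{-\lambda_h\psi(u)}\mathbf 1\{u<-t\}$. Every $f_i$ now vanishes on $[-t,\infty)$, so $\psi'f_i=f_i$. The absolutely continuous part of $-d\phi_i$ therefore contributes
$$\lambda_i\int f_i=\lambda_iZ_h^{\{i\}}(t)/s_{\{i\}}$$
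to (13). In addition, $-d\phi_h$ has an atom of mass $e^{-\lambda_h\psi(-t)}$ at $-t$, which contributes $q_{\{h\}}(-t)$. This proves (4). ∎

## Appendix C. Proof of Lemma 3

Put $c=\lambda_j(1-E_j)\ge0$ and $\eta=\big(x_j(\{j\})-\kappa_{\{j\}}\big)^+$.

We first check that $c\le a_j$. By (11), and because $\psi'\ge1$,
$$K_j(0)=\int_0^\infty e^{a_jy}\lambda_j\psi'(y)e^{-\lambda_j\psi(y)}\,dy\ \ge\ \lambda_j\int_0^\infty e^{a_jy-\lambda_j\psi(y)}\,dy=\frac{\lambda_j}{a_j}\big(K_j(0)-1\big).$$
Dividing by $K_j(0)$ gives $c\le a_j$.

For non-empty $T$ with $j\notin T$, define
$$d_T=(\kappa_{T+j}-G_{T+j})-(\kappa_T-G_T).$$
Fix a set $S$ with $j\notin S$, and subtract (7) for $S$ from (7) for $S+j$. By (6), the terms with $i=j$ differ by
$$c\,\big[G_{S+j}+x_j(S+j)-\kappa_{S+j}\big]\le c\,G_{S+j}+c\eta.$$
For $i\ne j$ we have $r_i(S+j)=r_i(S)$, and (6) gives $x_i(S+i+j)\le x_i(S+i)$. Hence
$$R_{S+j}-R_S\le c\,G_{S+j}+c\eta-\sum_{i\ne j}r_i(S)\,d_{S+i}.\tag{14}$$

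Suppose first that $S\ne\emptyset$. Since $s_{S+j}=s_S+a_j$, the left side of (14) equals
$$a_jG_{S+j}+s_S\,(\kappa_{S+j}-\kappa_S-d_S).$$
In the sum on the right side of (14), the terms with $i\in S$ add up to $\lambda_Sd_S$. By hypothesis $G_{S+j}\ge0$, and we have shown that $a_j\ge c$. Rearranging therefore gives
$$(s_S-\lambda_S)\,d_S\ \ge\ s_S(\kappa_{S+j}-\kappa_S)-c\eta+\sum_{i\notin S+j}\lambda_iE_i\,d_{S+i}.\tag{15}$$

The coefficient $s_S-\lambda_S$ is positive by (3). The first term on the right is positive because $a_j\ge1$, and it does not depend on the measures. The sum involves only sets larger than $S$, and it is empty when $S$ contains every provider except $P_j$. Downward induction on $|S|$ in (15) now gives
$$d_S\ge\alpha_S-\beta_S\eta,$$
with constants $\alpha_S>0$ and $\beta_S\ge0$ that are independent of the measures.

Finally, take $S=\emptyset$ in (14). Since $R_{\{j\}}=(s+a_j)G_{\{j\}}\ge c\,G_{\{j\}}$, we get
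$$R_\emptyset\ \ge\ \sum_{i\ne j}\lambda_iE_i\,d_{\{i\}}-c\eta\ \ge\ \sum_{i\ne j}\lambda_iE_i\alpha_{\{i\}}-\Big(c+\sum_{i\ne j}\lambda_iE_i\beta_{\{i\}}\Big)\eta.$$
The constant term is positive because $n\ge2$. Taking the smallest constant term and the largest coefficient of $\eta$ over the finitely many $j$ with $a_j\ge1$ gives $\alpha$ and $\beta$. ∎

## Appendix D. Proof of Lemma 4

The curve is linear between consecutive integers $\tau$, so we only need to compare its vertices. We treat the configurations $(N_1-a,N_2)$ for $a=0,\dots,N_1$, and then use symmetry. Put
$$\delta=N-\Lambda,\qquad \zeta=N-\lambda_2>N_1,\qquad \chi(v)=\psi(v)-v,\qquad g(v)=e^{\delta v-\lambda_1\chi(v)}.$$
The function $\chi$ is convex. It vanishes on $(-\infty,0]$ and is strictly convex on $[0,\infty)$.

*1) Formulas for the metrics.* In these configurations $H_2=\phi_2$. By (11) and (12),
$$\frac Is=F(0)+a\int_0^\infty e^{(a-\zeta)y}F(y)\,dy,\qquad\text{where}\quad F(y)=e^{\zeta y}\int e^{Nu}\phi_1(u+y)\phi_2(u)\,du.$$
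If $F$ is nondecreasing and locally absolutely continuous, this becomes
$$\frac{(\zeta-a)I}{s}=\zeta F(0)+a\int_0^\infty e^{(a-\zeta)y}F'(y)\,dy.\tag{16}$$

Apply this to $Z$, $Z_1(t)$ and $Z_2(t)$, and integrate the last two against $\mu_1$ and $\mu_2$. After substituting $v=u+y$, the functions $F$ corresponding to $Z$, $ZB_1$ and $ZB_2$ are
$$F_0(y)=\int_{\mathbb R}g(v)e^{-\lambda_2\chi(v-y)}\,dv,$$
$$F_1(y)=\int\frac{e^{-\delta t}}{\delta}\,\mu_1(dt),\qquad F_2(y)=\int\int_{-\infty}^{y-t}g(v)\,dv\,\mu_2(dt).$$
The function $F_1$ is constant, while
$$F_0'(y)=\int_0^\infty g(y+w)\,\lambda_2\chi'(w)e^{-\lambda_2\chi(w)}\,dw,\qquad F_2'(y)=\int g(y-t)\,\mu_2(dt).$$
Both derivatives are positive and finite. For $F_2'$, finiteness follows from $g(y-t)\le e^{\delta(y-t)}$ and the finiteness of $B_2$ under complete pooling.

Define
$$T(a)=1+\frac a\zeta\int_0^\infty e^{(a-\zeta)y}\frac{F_0'(y)}{F_0(0)}\,dy,\qquad Y(a)=1+\frac a\zeta\int_0^\infty e^{(a-\zeta)y}\frac{F_2'(y)}{F_2(0)}\,dy.$$
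Both are strictly increasing in $a$. Rescale the metrics by setting $b_i=B_i/B_i(N_1,N_2)$, which does not affect the claims of the lemma. Then (16) gives
$$b_1(a)=\frac1{T(a)},\qquad b_2(a)=\frac{Y(a)}{T(a)}.\tag{17}$$

*2) A monotone ratio.* For $y\ge0$, let
$$\rho(y)=\frac{F_0'(y)/F_0(0)}{F_2'(y)/F_2(0)}.$$
By the convexity properties of $\chi$, the ratio $g(y+w)/g(y)$ is strictly decreasing in $y\ge0$ for each $w>0$. The ratio $g(y-t)/g(y)$ is nondecreasing in $y$ for each $t\ge0$. Dividing $F_0'$ and $F_2'$ by $g(y)$ shows that $\rho$ is strictly decreasing.

At $y=0$ we have $F_2'(0)=\delta F_2(0)$. Also,
$$\int_{\mathbb R}\big(\delta-\Lambda\chi'(v)\big)e^{\delta v-\Lambda\chi(v)}\,dv=0,$$
which gives $F_0'(0)=(\lambda_2/\Lambda)\,\delta F_0(0)$. Hence $\rho(0)=\lambda_2/\Lambda$.

*3) Slopes of the edges.* For $0\le a<N_1$, let
$$\xi_a=\frac{T(a+1)-T(a)}{Y(a+1)-Y(a)}.$$
This is the mean of $\rho$ under the density on $(0,\infty)$ proportional to $\omega_a(y)e^{-\zeta y}F_2'(y)$, where
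$$\omega_a(y)=(a+1)e^{(a+1)y}-ae^{ay}>0.$$
With $z=e^y$,
$$\frac{\omega_{a+1}(y)}{\omega_a(y)}=z\cdot\frac{(a+2)z-(a+1)}{(a+1)z-a}.$$
The last fraction is positive, and its derivative in $z$ is $((a+1)z-a)^{-2}>0$. So the likelihood ratio of consecutive densities is strictly increasing. Since $\rho$ is strictly decreasing,
$$\lambda_2/\Lambda>\xi_0>\xi_1>\dots>\xi_{N_1-1}>0.$$

Set
$$\nu_a=T(a)-\xi_aY(a)=T(a+1)-\xi_aY(a+1).$$
Then $\nu_0=1-\xi_0>\lambda_1/\Lambda$, and $\nu_{a+1}-\nu_a=(\xi_a-\xi_{a+1})Y(a+1)>0$. By (17), the vertices indexed by $a$ and $a+1$ both lie on the line
$$\nu_ab_1+\xi_ab_2=1.$$
Since $b_1$ strictly decreases with $a$, it follows that $b_2$ strictly increases with $a$. The edge slopes $-\nu_a/\xi_a$ strictly decrease with $a$, and all of them are below $-\lambda_1/\lambda_2$.

In terms of $\tau=N_1-a$, the slopes strictly increase along the first part of the path and stay below $-\lambda_1/\lambda_2$. Now exchange the two providers. On the second part of the path, $b_1$ strictly increases and $b_2$ strictly decreases, with strictly increasing slopes in $(-\lambda_1/\lambda_2,\,0)$. The slope therefore increases strictly at $\tau=N_1$ as well, which completes the proof. ∎
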